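# When the Mean Score Can Replace the Propensity Score: Sharp Rates for a Homogeneous Treatment Effect

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The least-squares estimator of a homogeneous effect of a binary treatment is built from two scores, the mean outcome score and the propensity score. If these are estimated on independent data with $L_2$ errors $r_m$ and $r_\pi$, its error is of order $n^{-1/2}+r_mr_\pi+r_\pi^2$. This is known to be minimax optimal when the outcome noise may depend on the covariates. We determine the minimax rate when the noise is sub-Gaussian and independent of treatment and covariates. Assume bounded scores, strict overlap, an effect bounded away from zero, and a generic nondegeneracy condition on the distribution of the propensity score. The rate is then $n^{-1/2}+\min(r_mr_\pi,\ell_n)$, where $\ell_n=\log\log n/\log n$. In particular, an exact mean score gives a $\sqrt n$-consistent estimator that uses no estimate of the propensity score. For small $r_\pi$, the product rate is attained by closed-form estimators that need only a constant noise variance within each arm. If effects near zero are allowed, $r_\pi$ is small and $r_mr_\pi\le\ell_n$, the rate becomes $n^{-1/2}+r_\pi(r_m+n^{-1/4})$. Although either exact score suffices, $\sqrt n$-rate double robustness is impossible: if one score is exact but we are not told which, the minimax rate is $\ell_n$.

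**KEYWORDS**
causal inference; double robustness; entire functions; minimax rates; partially linear model

## 1. Introduction

An observational study rarely comes with a trustworthy model for either the outcome or the choice of treatment. For a binary treatment $A$ with a homogeneous effect $\tau$, Zhang et al. (2023) proposed working with two summaries that can be learned nonparametrically: the mean score $m(X)=E(Y|X)$ and the propensity score $\pi(X)=pr(A=1|X)$. Their estimator regresses $Y-\hat m$ on $A-\hat\pi$, as in Robinson (1988) and Chernozhukov et al. (2018). The two scores do not play equal roles in it. If their errors are $r_m$ and $r_\pi$, the bias is of order $r_mr_\pi+|\tau|r_\pi^2$. An exact propensity score makes up for a poor mean score, but the reverse fails, and so the propensity score is required to converge faster than $n^{-1/4}$.

The asymmetry matters because the mean score can be learned from records that contain no treatment information. Such records may be far more numerous than those in which treatment has been ascertained. The classical doubly robust estimator (Robins et al., 1992) does not resolve this. It uses the baseline regression $E(Y|A=0,X)$, and the estimate $\hat m-\tau\hat\pi$ of that regression inherits the error of $\hat\pi$.

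The closest earlier result suggests that nothing can be done. In the structure-agnostic framework of Balakrishnan et al. (2023), only the errors of the estimated scores are assumed known. In that framework Jin et al. (2025, Theorem 3.1) proved that $n^{-1/2}+r_mr_\pi+r_\pi^2$ is the minimax rate for a binary treatment, when the outcome is bounded and its noise is only required to have conditional mean zero. Faster rates are available when the *treatment* noise is non-Gaussian and independent of $X$ (Mackey et al., 2018; Jin et al., 2025), but for a binary treatment this forces a constant propensity score. Other improvements use access to the function class of a learner for the baseline regression (Gu et al., 2026; Hu and Simchi-Levi, 2026).

In this paper, we show that the answer changes under the classical assumption that the *outcome* noise is independent of treatment and covariates. This is the setting of the simulations in Zhang et al. (2023). Assuming bounded scores, strict overlap, sub-Gaussian noise and a nondegenerate distribution of $\pi(X)$, we obtain three results with matching upper and lower bounds.

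1. For effects bounded away from zero, the term $r_\pi^2$ disappears. An exact mean score gives the rate $n^{-1/2}$ uniformly over arbitrarily rough propensity functions, in any dimension.
2. If effects near zero are allowed and $r_\pi$ is small, $r_\pi^2$ is replaced by $r_\pi n^{-1/4}$.
3. One must know which score to trust. Not knowing which of the two is exact costs as much, in order, as neither being exact.

Several of our tools are borrowed. The closed-form estimator uses identification through second moments, in the tradition of Rigobon (2003) and Lewbel (2012). The estimator that needs no propensity score starts from Kotlarski's identity (Kotlarski, 1967; Schennach, 2004) and integrates it around zeros of a transform; see Evdokimov and White (2012) for the role of such zeros in that identity. An auxiliary estimator combines identification from extremes under overlap (Wang and Miao, 2024) with the cross-multiplication device of Xu et al. (1995). The lower bounds use random partitions (Ritov and Bickel, 1990) and moment matching by Gauss quadrature (see Wu and Yang, 2020).

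Section 2 sets out the model and the estimators. Section 3 states the theory, Section 4 illustrates it, and Section 5 discusses its limits. All proofs are in the appendix.

## 2. Method

### 2.1. Notation and Causal Assumptions

We observe $n$ independent copies of $(A,Y,X)$. Under consistency, ignorability and a homogeneous effect,

$$Y=m(X)+\tau\{A-\pi(X)\}+\epsilon,\qquad E(\epsilon|A,X)=0. \tag{1}$$

Fix a constant $B\ge4$. We consider two conditions on the noise, of which the second implies the first.

**E1.** $E(\epsilon^2|A,X)=\sigma_A^2$ depends only on the arm, and $E\epsilon^4\le16B^4$.

**E2.** $\epsilon$ is independent of $(A,X)$, and $M(t)=Ee^{t\epsilon}\le e^{B^2t^2/2}$ for all real $t$.

For example, let the potential outcomes be $Y(a)=g(X)+\tau a+\epsilon(a)$, with centered sub-Gaussian $(\epsilon(0),\epsilon(1))$ independent of $(A,X)$. Individual effects then equal $\tau$ plus a noise independent of $X$, which is the definition of homogeneity in Zhang et al. (2023). For large enough $B$, E1 holds, and E2 holds if $\epsilon(0)$ and $\epsilon(1)$ have the same law. The law of the noise is never assumed known.

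The estimates $\hat m$ and $\hat\pi$ come from independent data and are treated as fixed. Write

$$R=Y-\hat m(X),\qquad U=A-\hat\pi(X),\qquad \Delta=m-\hat m,\qquad \delta=\pi-\hat\pi .$$

Let $\|\cdot\|$ be the $L_2(P)$ norm, $\mathbb P_n$ the empirical measure, and $\nu$ the law of $\pi(X)$.

### 2.2. Motivation

By (1), $R-\tau U=\Delta-\tau\delta+\epsilon$. Multiplying by $U$ gives

$$E\{U(R-\tau U)\mid X\}=\delta(\Delta-\tau\delta). \tag{2}$$

Multiplying instead by $R=\tau(A-\pi)+\Delta+\epsilon$ gives, under E1,

$$E(\zeta\mid X)=\Delta(\Delta-\tau\delta),\qquad \zeta=R(R-\tau U)-\sigma_A^2. \tag{3}$$

Identity (2) underlies the usual estimator. Identity (3) is its mirror image, and it contains no $\delta^2$. To separate $\tau$ from the unknown variances, however, it needs instruments related to $\pi(X)$.

When nothing is known about the function $\pi$, a different identity is available under E2. For complex $z$ and $j=0,1$, put

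$$\varphi(z)=\int e^{-zp}\,d\nu(p),\qquad \psi(z)=\int p(1-p)e^{-zp}\,d\nu(p),$$

$$D_j(\theta,z)=E\left[A^j\exp\left\{-z\left(A-\frac{Y-m(X)}{\theta}\right)\right\}\right],$$

with $A^0=1$. At $\theta=\tau\neq0$ the inner bracket equals $\pi(X)-\epsilon/\tau$. Therefore

$$D_0(\tau,z)=\varphi(z)M(z/\tau),\qquad D_1(\tau,z)=-\varphi'(z)M(z/\tau).$$

Normalize contour integrals so that $\oint dz/z=1$ around the origin. For a circle $\gamma$ on which $D_0(\tau,\cdot)$ does not vanish, define $\Psi_\gamma(\theta)=-\oint_\gamma D_1(\theta,z)/D_0(\theta,z)\,dz$. The noise cancels, and

$$\Psi_\gamma(\tau)=\#\{\text{zeros of }\varphi\text{ inside }\gamma\},\qquad \Psi_\gamma'(\tau)=\frac1\tau\oint_\gamma\frac{z\psi(z)}{\varphi(z)}\,dz. \tag{4}$$

The first equality is the argument principle, and the second is checked in Appendix A.3. Thus the true effect is a point at which an estimable function takes an *integer* value. An integer can be recovered exactly from a crude estimate, and this leaves a regular estimating equation for $\tau$.

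### 2.3. Two-Stage Estimation

**Stage 1.** Estimate the scores by any method, on independent data.

**Stage 2.** Compute one of the following.

*The forward estimator* is the usual one, $\hat\tau_F=\mathbb P_n(RU)/\mathbb P_nU^2$.

*The reverse estimator* $\hat\tau_R$ is the last coordinate of

$$\{\mathbb P_n\,h(\hat\pi)W^\top\}^{-1}\,\mathbb P_n\,h(\hat\pi)R^2,\qquad h(p)=(1,\,p,\,p(1-p))^\top,\quad W=(1,\,A,\,RU)^\top .$$

This is an instrumental-variable regression of $R^2$ on $(1,A,RU)$.

*The contour estimator* $\hat\tau_C$ does not use $\hat\pi$. Let $\hat D_j$ and $\hat\Psi_\gamma$ be the sample versions of $D_j$ and $\Psi_\gamma$, with $\hat m$ in place of $m$. Let $\tilde\tau$ be the crude estimator of Appendix A.2. Appendix A.3 supplies a finite list of circles and constants $c_*,d>0$.

1. Take the first circle with $\min_\gamma|\hat D_0(\tilde\tau,\cdot)|\ge3c_*$ and $|\hat\Psi_\gamma'(\tilde\tau)|\ge3c_*$.
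2. Let $\hat k$ be the integer nearest to $\hat\Psi_\gamma(\tilde\tau)$.
3. Let $\hat\tau_C$ minimize $|\hat\Psi_\gamma(\theta)-\hat k|$ over $|\theta-\tilde\tau|\le d$.

An undefined estimator is set to zero. In risk bounds, estimators are truncated to $[-B,B]$.

**Remark 1:** None of these estimators weights by an inverse estimated propensity score.

## 3. Asymptotic Properties

Fix $\eta\in(0,1/4)$. Call a law $\nu$ on $[\eta,1-\eta]$ *regular* if it has at least three support points and $z\psi(z)/\varphi(z)$ has a nonzero residue at some pole. The following proposition gives a simple sufficient condition.

**Proposition 3.1.** *A law with at least three support points is regular if the smallest and largest of them, $p_-$ and $p_+$, satisfy $p_-+p_+\ne1$. The regular laws form an open dense set in the weak topology.*

Let $\mathcal N$ be a weakly compact set of regular laws. One example is a small closed neighborhood of the set of all laws on $[\eta,1/2]$ that give at least a fixed positive mass to each of three fixed disjoint closed intervals.

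Let $X$ have any nonatomic law on a Euclidean space. Suppose that $|\hat m|\le B-1$, that $2\eta\le\hat\pi\le1-2\eta$, and that the law of $\hat\pi(X)$ is interior to $\mathcal N$. The upper bounds below need only $|\hat m|\le B$ and $0\le\hat\pi\le1$, and they hold for every law of $X$.

For $j=1,2$, let $\mathcal P_j(r_m,r_\pi)$ be the set of laws satisfying (1), condition E$j$, and

$$|\tau|\le B,\qquad |m|\le B,\qquad \nu\in\mathcal N,\qquad \|\Delta\|\le r_m,\qquad \|\delta\|\le r_\pi .$$

Let $\mathcal P_j^*(r_m,r_\pi)$ be the subset with $|\tau|\ge1/B$. No smoothness is assumed, and $r_\pi=1$ places no restriction on $\delta$. Write

$$\mathcal R_n(\mathcal P)=\inf_{\hat\tau}\sup_{P\in\mathcal P}E_P|\hat\tau-\tau|,\qquad \ell_n=\frac{\log\log n}{\log n}.$$

The next three theorems hold for all large $n$, uniformly in the radii. Their constants depend only on $B$, $\eta$ and $\mathcal N$ and, for lower bounds, on the distance from the law of $\hat\pi(X)$ to the complement of $\mathcal N$.

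**Theorem 3.2.** *For all $r_m,r_\pi\in[0,1]$,*

$$\mathcal R_n\{\mathcal P_2^*(r_m,r_\pi)\}\asymp n^{-1/2}+\min(r_mr_\pi,\ell_n).$$

*In particular, if $\hat m=m$, the contour estimator has risk $O(n^{-1/2})$ uniformly over $\mathcal P_2^*(0,1)$.*

**Theorem 3.3.** *There is $r_0>0$ such that, if $r_m\le1$, $r_\pi\le r_0$ and $r_mr_\pi\le\ell_n$, then for $j=1,2$,*

$$\mathcal R_n\{\mathcal P_j^*(r_m,r_\pi)\}\asymp n^{-1/2}+r_mr_\pi,\qquad \mathcal R_n\{\mathcal P_j(r_m,r_\pi)\}\asymp n^{-1/2}+r_\pi(r_m+n^{-1/4}).$$

*Both rates are attained by choosing between $\hat\tau_F$ and $\hat\tau_R$.*

**Theorem 3.4.** *For all $r\in[0,1]$,*

$$\mathcal R_n\{\mathcal P_2^*(0,r)\cup\mathcal P_2^*(r,0)\}\asymp\mathcal R_n\{\mathcal P_2^*(r,r)\}\asymp n^{-1/2}+\min(r^2,\ell_n).$$

Each of the two classes in this union has minimax risk of order $n^{-1/2}$. For fixed $r>0$, their union has risk of order $\ell_n$.

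For inference, the reverse estimator needs the mirror image of the usual rate condition.

**Theorem 3.5.** *Fix a law satisfying (1) and E1, with $m$ bounded and $\tau\ne0$. Let the Stage 1 estimates be uniformly bounded, and suppose that*

*C1. $\|\hat\pi-\pi^*\|\to_p0$ for some function $\pi^*$, and $G=E\{h(\pi^*)h(\pi)^\top\}$ is nonsingular;*

*C2. $\|\hat m-m\|\,(\|\hat m-m\|+\|\hat\pi-\pi\|)=o_P(n^{-1/2})$.*

*Let $\zeta^*$ be $\zeta$ evaluated at $(\hat m,\hat\pi)=(m,\pi^*)$. Then*

$$\sqrt n(\hat\tau_R-\tau)\to_dN\left(0,\ \tau^{-2}E\big[\{(0,0,1)G^{-1}h(\pi^*)\,\zeta^*\}^2\big]\right),$$

*and the usual sandwich estimator of this variance is consistent.*

**Remark 2:** In the range of Theorem 3.3, $\sqrt n$-consistency uniformly over *all* effects holds exactly when $r_mr_\pi=O(n^{-1/2})$ and $r_\pi=O(n^{-1/4})$. The familiar $n^{-1/4}$ requirement on the propensity score is therefore necessary, but only because of effects near zero.

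**Remark 3:** Some restrictions on the noise and on $\nu$ are unavoidable. Suppose that the law of the noise may depend on $X$, or that $\hat\pi$ is constant and $\mathcal N$ is replaced by the set of all laws on $[\eta,1-\eta]$. Then the risk is at least of order $\min(r_\pi^2,\ell_n)$ even when $\hat m=m$. This is shown in Appendix A.4.

## 4. An Illustration

Suppose that the propensity score is learned from $n$ complete records, with $r_\pi=n^{-1/8}$. Suppose that the mean score is learned from $n'$ records of $(X,Y)$ alone, with $r_m=(n')^{-1/8}$. Table 1 follows from (2) and Theorem 3.3. The additional records do not improve the rate of the forward estimator, although they can make the parametric rate attainable.

**Table 1.** Orders of the worst-case error under E1.

| $n'$ | Forward estimator | Minimax, all effects | Minimax, effects away from zero |
|---|---|---|---|
| $n$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
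| $n^2$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-3/8}$ |
| $n^3$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-1/2}$ |

## 5. Final Remarks

Under independent noise and the conditions of Theorem 3.2, the two scores are interchangeable as far as rates are concerned. They call for different estimators, however, and Theorem 3.4 shows that the data cannot in general make the choice between them.

The gain rests on the noise assumption. If the outcome variance changes with the covariates, the reverse estimator can be inconsistent. The constants for the contour estimator come from a compactness argument and may be very large, so we regard that estimator as a theoretical device. We have not studied numerical performance. We have also not determined the rate when effects near zero and an uninformative $\hat\pi$ occur together.

## Appendix

Throughout, $n$ is large, and $c,C$ denote positive constants that may change from line to line.

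### A.1. The forward and reverse estimators

Let $\xi_n$ be the largest absolute entry of $\mathbb P_n-P$ applied to $U^2$, $U(R-\tau U)$, $h(\hat\pi)W^\top$ and $h(\hat\pi)\zeta$. Under E1, $E\xi_n^2\le C/n$.

**Lemma A.1.** *There is $c_0>0$ such that the following hold on $\mathcal P_1(r_m,r_\pi)$.*

*(a) If $\xi_n\le c_0$, then $|\hat\tau_F-\tau|\le C(\xi_n+r_mr_\pi+|\tau|r_\pi^2)$.*

*(b) If $\tau\neq0$, $r_\pi\le c_0$ and $\xi_n+r_mr_\pi\le c_0|\tau|$, then $|\hat\tau_R-\tau|\le C\{(\xi_n+r_m^2)/|\tau|+r_mr_\pi\}$.*

**Proof.** Part (a) follows from (2) and $EU^2\ge E\pi(1-\pi)\ge\eta/2$.

For (b), note that $E(W|X)=(1,\pi,\tau\pi(1-\pi)+\Delta\delta)^\top$. With $\Lambda=\mathrm{diag}(1,1,\tau)$, this gives

$$\{\mathbb P_nh(\hat\pi)W^\top\}\Lambda^{-1}=\int hh^\top d\nu+O\big(r_\pi+(\xi_n+r_mr_\pi)/|\tau|\big).$$

Every $\nu\in\mathcal N$ has at least three support points. By compactness, the least eigenvalue of $\int hh^\top d\nu$ is bounded below on $\mathcal N$. For small $c_0$, the left side therefore has a bounded inverse.

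Since $R^2=W^\top(\sigma_0^2,\sigma_1^2-\sigma_0^2,\tau)^\top+\zeta$, we obtain $|\tau||\hat\tau_R-\tau|\le C|\mathbb P_nh(\hat\pi)\zeta|$. By (3), the right side is at most $C(\xi_n+r_m^2+|\tau|r_mr_\pi)$. □

**Upper bounds in Theorem 3.3.** On $\mathcal P_1^*$, use $\hat\tau_F$ if $r_\pi\le r_m$, and $\hat\tau_R$ otherwise. For small $r_0$, the relevant conditions of Lemma A.1 fail with probability $O(1/n)$. The risk is therefore $O(n^{-1/2}+r_mr_\pi)$.

On $\mathcal P_1$, put $\omega=r_m+n^{-1/4}$. If $r_\pi\le\omega$, then $\hat\tau_F$ has the required risk. Otherwise put $u=\omega/r_\pi$, and use $\hat\tau_F$ if $|\hat\tau_F|\le u$ and $\hat\tau_R$ if not.

Outside an event of probability $O(n^{-1/2})$, we have $\xi_n\le n^{-1/4}$, and hence $\xi_n+r_mr_\pi\le\omega\le r_0u$. For small $r_0$, part (a) then gives $|\hat\tau_F-\tau|\le(u+|\tau|)/4$.

- If $|\hat\tau_F|\le u$, then $|\tau|\le5u/3$, and the error is at most $C(\xi_n+r_\pi\omega)$.
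- If $|\hat\tau_F|>u$, then $|\tau|\ge3u/5$. Part (b) applies, and the error is at most $C\{(\xi_n+r_m^2)r_\pi/\omega+r_mr_\pi\}$.

Both bounds have expectation $O(n^{-1/2}+r_\pi\omega)$. □

**Proof of Theorem 3.5.** Condition on the Stage 1 data. By C1 and C2, $\mathbb P_nh(\hat\pi)W^\top\to_pG\Lambda$. The variable $h(\hat\pi)\zeta$ is dominated by $C(1+\epsilon^2)$, so it converges to $h(\pi^*)\zeta^*$ in $L_2$, in probability. Its mean is $o_P(n^{-1/2})$ by (3) and C2. Hence

$$\sqrt n\,\mathbb P_nh(\hat\pi)\zeta=\sqrt n\,\mathbb P_nh(\pi^*)\zeta^*+o_P(1),\qquad Eh(\pi^*)\zeta^*=0.$$

The central limit theorem and Slutsky's theorem give the limit. The squared residuals are dominated by $C(1+\epsilon^4)$ with probability tending to one, so the sandwich estimator is consistent by the same argument. □

### A.2. A crude estimator

Put $g=m-\tau\pi$, so that $|g|\le2B$. Let $\mathcal G$ be the set of pairs $(G_0,G_1)$ of measures on $[-2B,2B]$ such that $G_0+G_1$ is a probability measure and $G_a\ge\eta(G_0+G_1)$ for $a=0,1$. Write $G_a(t)=\int e^{itx}dG_a(x)$.

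Let $\hat c_a(t)=\mathbb P_n1(A=a)e^{itY}$, and let $c_a$ be its expectation. Let $\|\cdot\|_*$ be the $L_2$ norm on $|t|\le1/(2B)$. Define $\tilde\tau$ as the $\theta$-coordinate of a minimizer of

$$\|\hat c_1G_0-e^{it\theta}\hat c_0G_1\|_*$$

over the compact set $[-B,B]\times\mathcal G$.

**Lemma A.2.** *Under E2, with $|\tau|,|m|\le B$ and $\eta\le\pi\le1-\eta$, we have $pr(|\tilde\tau-\tau|>C\ell_n)\le Cn^{-1/2}$.*

**Proof.** Let $G_a^*$ be the law of $g(X)$ restricted to the event $\{A=a\}$. Then $(G_0^*,G_1^*)\in\mathcal G$ and $c_a(t)=M(it)e^{it\tau a}G_a^*(t)$. The population criterion thus vanishes at the truth. Also, $|M(it)|\ge1-|t|E|\epsilon|\ge1/2$ on the interval.

With probability $1-O(n^{-1/2})$, we have $\sum_a\|\hat c_a-c_a\|_*\le n^{-1/4}$. On this event the minimizer satisfies $\|F\|_*\le4n^{-1/4}$, where

$$F(t)=e^{it\tau}G_1^*(t)G_0(t)-e^{it\tilde\tau}G_0^*(t)G_1(t).$$

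This is the transform of a signed measure on $[-5B,5B]$ of total variation at most one. Let $k=\lfloor1/(8\ell_n)\rfloor$, and let $T$ be the Taylor polynomial of $F$ of degree $k$. Then $|F(t)-T(t)|\le(C|t|/k)^k$ whenever $10B|t|\le k$. Expansion in Legendre polynomials gives $|T(t)|\le(C|t|)^k\|T\|_*$ for complex $|t|\ge1$. Therefore, at $|t|=u=ck$ with $c$ small,

$$|F(t)|\le(Cu)^k\{4n^{-1/4}+(C/k)^k\}+(Cu/k)^k\le k^kn^{-1/4}+e^{-2k}\le2e^{-2k}.$$

Now take $t=\mp iu$, with the sign chosen so that $it(\tau-\tilde\tau)=u|\tau-\tilde\tau|$. Both products in $F(t)$ are positive and at least $\eta^2e^{-5Bu}\ge\eta^2e^{-k}$. The ratio of the first to the second is at least $\eta^2e^{u|\tau-\tilde\tau|}$. If this ratio were at least 2, we would have $|F(t)|\ge\eta^2e^{-k}$, a contradiction. Hence $|\tau-\tilde\tau|\le\log(2/\eta^2)/u$. □

### A.3. The contour estimator

We first verify the derivative in (4). Put $K(z)=M'(z/\tau)/\{\tau M(z/\tau)\}$. Since $(Y-m)/\tau=A-\pi+\epsilon/\tau$ and $E(A-\pi|X)=0$, at $\theta=\tau$ we have

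$$\partial_\theta D_0=-\frac z\tau KD_0,\qquad \partial_\theta D_1=-\frac z\tau\{KD_1+\psi(z)M(z/\tau)\}.$$

Thus $\partial_\theta(D_1/D_0)=-z\psi/(\tau\varphi)$, which gives (4).

Next we choose the circles. The triples consisting of $\tau$ with $1/B\le|\tau|\le B$, a law $\nu\in\mathcal N$, and a noise law satisfying E2 form a compact set. The functions $\varphi$, $\psi$ and $M$ depend continuously on the triple, locally uniformly in $z$.

For each triple, regularity provides a small circle that avoids the isolated zeros of $D_0(\tau,\cdot)$ and has $\Psi_\gamma'(\tau)\ne0$. Both properties persist in a neighborhood of the triple. A finite subcover gives a finite list $\Gamma$ and a constant $c_*>0$ such that every triple has some $\gamma\in\Gamma$ with

$$\min_\gamma|D_0(\tau,\cdot)|\ge4c_*,\qquad|\Psi_\gamma'(\tau)|\ge4c_*. \tag{5}$$

**Lemma A.3.** *There are $d,r_1>0$ such that, for $r_m\le r_1$, the risk of $\hat\tau_C$ on $\mathcal P_2^*(r_m,1)$ is at most $C(n^{-1/2}+r_m)$.*

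**Proof.** Let $\Theta=\{\theta:1/(2B)\le|\theta|\le2B\}$. Let $\beta_n$ be the supremum of $|\hat D_j-D_j|$ and $|\partial_\theta(\hat D_j-D_j)|$ over $j=0,1$, $\theta\in\Theta$, and $z$ on the circles of $\Gamma$.

The integrands are holomorphic in $(\theta,z)$ on a fixed bounded complex neighborhood of this set, with envelope $e^{C(1+|\epsilon|)}$. By Cauchy's estimates, the suprema are bounded by $L_2$ averages over that neighborhood. Replacing $m$ by $\hat m$ changes each integrand by at most $|\Delta|e^{C(1+|\epsilon|)}$. Hence

$$\beta_n\le\beta_n'+Cr_m,\qquad E(\beta_n')^2\le C/n.$$

The same envelope bounds $D_j$ and its first two $\theta$-derivatives.

Consider the event on which $\beta_n\le d$ and $|\tilde\tau-\tau|\le d$. For any fixed $d$ and small enough $r_1$, Lemma A.2 shows that it has probability $1-O(n^{-1/2})$. Let $I=[\tilde\tau-d,\tilde\tau+d]$. This interval contains $\tau$, and it lies in $\Theta$ if $d$ is small.

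Suppose that a circle satisfies (5) or passes Step 1. For small $d$, both $|D_0|$ and $|\hat D_0|$ are then at least $2c_*$ on $I\times\gamma$. Consequently, on $I$,

$$|\hat\Psi_\gamma-\Psi_\gamma|+|\hat\Psi_\gamma'-\Psi_\gamma'|\le C\beta_n,\qquad|\Psi_\gamma'|+|\Psi_\gamma''|\le C,$$

with $C$ independent of $d$. For small $d$, this has three consequences.

- A circle satisfying (5) passes Step 1, so some circle is selected.
- For the selected circle, $|\hat\Psi_\gamma(\tilde\tau)-\Psi_\gamma(\tau)|\le Cd<1/2$. By (4), $\hat k=\Psi_\gamma(\tau)$.
- On $I$, $|\hat\Psi_\gamma'(\theta)-\hat\Psi_\gamma'(\tilde\tau)|\le c_*$. Hence $|\hat\Psi_\gamma(\theta)-\hat\Psi_\gamma(\theta')|\ge2c_*|\theta-\theta'|$ on $I$.

By the definition of $\hat\tau_C$, we conclude that $2c_*|\hat\tau_C-\tau|\le2|\hat\Psi_\gamma(\tau)-\hat k|\le C\beta_n$. Taking expectations completes the proof. □

**Upper bounds in Theorems 3.2 and 3.4.** If $r_mr_\pi>\ell_n$, use $\tilde\tau$. If $r_mr_\pi\le\ell_n$ and $r_\pi\le r_0$, use Appendix A.1. In the remaining case, $r_m\le r_mr_\pi/r_0\le\ell_n/r_0\le r_1$, and Lemma A.3 applies. This proves the upper bound in Theorem 3.2. The union in Theorem 3.4 is contained in $\mathcal P_2^*(r,r)$, so its upper bound follows. □

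### A.4. Lower bounds

In this section $\epsilon\sim N(0,1)$, except in the proof of Remark 3, and $p=\hat\pi(X)$. The bound $n^{-1/2}$ holds in every class. Indeed, take $(m,\pi)=(\hat m,\hat\pi)$ and compare $\tau=1$ with $\tau=1+n^{-1/2}$. The Kullback–Leibler divergence between the two samples is at most $1/8$.

For the other bounds we use three tools.

**Latent models.** A latent model is one of the form (1) in which $m$ and $\pi$ may also depend on an unobserved uniform variable independent of $X$. Call it *admissible* for a class if the following hold:

- it obeys the bounds on $\tau$ and $m$;
- the law of its propensity score is interior to $\mathcal N$;
- each of its two $L_2$ errors is zero or strictly below the corresponding radius.

For a propensity score in $[\eta,1-\eta]$, the second condition holds whenever $\|\pi-\hat\pi\|$ is below a fixed constant.

Partition the covariate space into $J$ cells of equal probability, and draw one uniform variable for each cell. This turns an admissible latent model into a random ordinary model with the same $\tau$. Integrals of bounded functions of its scores have variance $O(1/J)$. The random model therefore belongs to the class with probability tending to one as $J\to\infty$.

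Unless two observations share a cell, which has probability at most $n^2/J$, the resulting sample is a sample from the latent model. Condition on membership of the class, let $J\to\infty$, and apply Le Cam's method. It follows that two admissible latent models whose effects differ by $s$, and whose samples are within total variation $1/2$, force a risk of at least $cs$.

**Moment matching.** Let $\phi$ be the standard normal density, and let $\mu$ be a signed measure on $[-1,1]$ with moments $\mu_j$. The Hermite expansion gives

$$\int\frac{(\mu*\phi)^2}{\phi}=\sum_j\frac{\mu_j^2}{j!}. \tag{6}$$

Put $k=\lceil2/\ell_n\rceil$, so that $(2k)!=n^{4+o(1)}$. Suppose that two subprobability measures on $[-1,1]$ have equal moments of orders $0,\dots,2k-1$. By (6) and the Cauchy–Schwarz inequality, their convolutions with $\phi$ are at $L_1$ distance $o(1/n)$.

**Gauss rules.** The $q$-point Gauss rule of a law is a probability law with the same moments through order $2q-1$. Its nodes are the eigenvalues of the $q\times q$ Jacobi matrix. We need the following entries (Koekoek et al., 2010, Sections 9.10 and 9.11).

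| Law | Diagonal, $j\ge0$ | Off-diagonal, $j\ge1$ |
|---|---|---|
| Geometric, with masses $(1-\lambda)\lambda^j$ | $\{j+(j+1)\lambda\}/(1-\lambda)$ | $j\sqrt\lambda/(1-\lambda)$ |
| $\mathrm{Bin}(N,p)$ | $Np+j(1-2p)$ | $\{jp(1-p)(N+1-j)\}^{1/2}$ |

By Gershgorin's theorem, the $k$-point geometric rule has nodes of size at most $4k/(1-\lambda)$. The $(k+1)$-point binomial rule has nodes within $k+\sqrt{kN}$ of $Np$.

**Lower bound in Theorem 3.4.** Let $r>0$ and $N=\lceil\max(4k/\eta^2,r^{-2})\rceil$. Given $X$, let $Z$ follow the $(k+1)$-point rule of $\mathrm{Bin}(N,p)$, and let $Z'\sim\mathrm{Bin}(N-1,p)$. Consider the latent models

$$\text{I:}\quad\tau=1,\qquad m=\hat m,\qquad\pi=Z/N;$$

$$\text{II:}\quad\tau=1-\frac1N,\qquad m=\hat m-\frac{Z'-(N-1)p}{N},\qquad\pi=\hat\pi .$$

In Model I, $|\pi-p|\le\eta$. In Model II, $|m-\hat m|\le1$. In each model the nonzero error is at most $1/(2\sqrt N)\le r/2$, and $N\to\infty$. The models are therefore admissible for $\mathcal P_2^*(0,r)$ and $\mathcal P_2^*(r,0)$, respectively.

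Suppose first that $Z$ were exactly binomial in Model I. Then, given $X$, the pair $(A,Z)$ would have the law of $(A,A+Z')$, with $A\sim\mathrm{Bernoulli}(p)$ independent of $Z'$. Hence

$$R=A-\frac ZN+\epsilon=\Big(1-\frac1N\Big)(A-p)-\frac{Z'-(N-1)p}{N}+\epsilon,$$

which is exactly Model II.

In each arm $a$, passing to the Gauss rule preserves the moments of $a-Z/N$ through order $2k$, because the arm's weight $Z/N$ or $1-Z/N$ is linear in $Z$. The two samples are thus at distance $o(1)$. The effects differ by $1/N\asymp\min(r^2,\ell_n)$. □

To obtain Remark 3, move the binomial term of Model II from $m$ into the noise. Both models then have $m=\hat m$. The new noise is sub-Gaussian, and its law depends on $X$ only through $p$. It is independent of $(A,X)$ when $\hat\pi$ is constant.

**Lower bound in Theorem 3.2.** Assume $r_mr_\pi>0$. Fix $\lambda<1$ so close to one that multiplying the odds of any number in $[3\eta/2,1-3\eta/2]$ by a factor in $[\lambda,1/\lambda]$ leaves that number in $[\eta,1-\eta]$.

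Let $Q$ follow the $k$-point geometric rule, and let $H_-$ and $H_+$ be the laws of $-Q$ and $1+Q$. Let $T$ and $T^+$ have the laws

$$H=\frac{H_-+\lambda H_+}{1+\lambda},\qquad H^+=\frac{\lambda H_-+H_+}{1+\lambda}.$$

For an exactly geometric $Q$, their masses would be proportional to $\lambda^{|j|}$ and $\lambda^{|j-1|}$. Hence $T+1$ and $T^+$ have equal moments through order $2k-1$. Moreover,

$$\lambda\le dH^+/dH\le1/\lambda,\qquad |T|,|T^+|\le Ck,\qquad ET^2+E(T^+)^2\le C.$$

Choose a small constant $c_1$, and then a much smaller constant $c_2$. Put

$$b=c_1\max(r_m,r_\pi),\qquad s=c_2\min(r_mr_\pi,1/k),\qquad\kappa=1(r_m\le r_\pi).$$

Let $V$ have density $15(1-v^2/b^2)^2/(16b)$ on $[-b,b]$, with $V$, $T$ and $X$ independent. Define Model III by

$$\tau=1+s,\qquad\pi_3=p+\kappa V,\qquad L=-(1+s)(p+V)+sT,\qquad R=L+(1+s)A+\epsilon .$$

Its mean score satisfies $m_3-\hat m=-(1+s)(1-\kappa)V+sT$. Thus $\|\pi_3-\hat\pi\|\le c_1r_\pi$ and $\|m_3-\hat m\|\le(2c_1+Cc_2)r_m$, and the model is admissible.

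Given $X$, let $f_a$ be the subdensity of $L$ on $\{A=a\}$. Then $f_1(l)=Ef(l-sT)$, where $f$ is the subdensity of $-(1+s)(p+V)$ on $\{A=1\}$. Direct calculation gives $\int\{(\sqrt f)'\}^2\le C/b^2$. Put $f_1^+(l)=Ef(l-sT^+)$, so that $\lambda\le f_1^+/f_1\le1/\lambda$.

Define Model IV by giving $L$ the subdensities $(f_0,f_1^+)$ in the two arms, and setting

$$\tau=1,\qquad R=L+A+\epsilon .$$

Its scores are $\pi_4=f_1^+/(f_0+f_1^+)$ and $m_4=\hat m+L+\pi_4$.

We check that Model IV is admissible. Let $\bar\pi=f_1/(f_0+f_1)$, which is $E(\pi_3|L,X)$ under Model III. By the choice of $\lambda$, $\pi_4\in[\eta,1-\eta]$. Also, $|m_4-\hat m|\le|L+p|+|\pi_4-p|\le1$. By joint convexity of the squared Hellinger distance, under Model IV and given $X$,

$$E(\pi_4-\bar\pi)^2\le\int\frac{(f_1^+-f_1)^2}{f_1^+}\le C\int\Big(\sqrt{f_1^+}-\sqrt{f_1}\Big)^2\le\frac{Cs^2}{b^2}.$$

Here $s/b\le(c_2/c_1)\min(r_m,r_\pi)$. With conditional expectations taken under Model III,

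$$\pi_4-\hat\pi=E(\pi_3-\hat\pi\,|\,L,X)+(\pi_4-\bar\pi),$$

$$m_4-\hat m=E(m_3-\hat m\,|\,L,X)-s\bar\pi+(\pi_4-\bar\pi).$$

The densities of $L$ in the two models agree within a factor $1/\lambda$. By Jensen's inequality, the two errors of Model IV are at most $C(c_1+c_2/c_1)$ times $r_\pi$ and $r_m$, respectively. Model IV is therefore admissible.

The observed laws of Models III and IV agree on $\{A=0\}$. On $\{A=1\}$, in both models $R$ is $1-(1+s)(p+V)+\epsilon$ plus an independent term. That term is $s(T+1)$ in Model III and $sT^+$ in Model IV. Both lie in $[-1,1]$, and their moments agree through order $2k-1$. The samples are thus at distance $o(1)$, while the effects differ by $s\asymp\min(r_mr_\pi,\ell_n)$. □

**Lower bounds in Theorem 3.3.** Since $\mathcal P_2^*$ is contained in every class of the theorem, it remains only to prove the bound $r_\pi n^{-1/4}$ on $\mathcal P_2$. We may assume $r_\pi\ge n^{-1/4}$.

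Put $t=n^{-1/4}/r_\pi\le1$ and $a=c_1r_\pi$, with $c_1$ small. Take $m=\hat m$ in both of the following admissible models:

$$\text{V:}\quad\tau=t,\quad\pi=p\pm a\sqrt{p(1-p)}\ \text{ with a fair latent sign};\qquad\text{VI:}\quad\tau=t(1-a^2),\quad\pi=p.$$

The law of $(X,A)$ is the same in both. In Model V, $E(\pi-p|A,X)=a^2(A-p)$. Hence

$$R=t(1-a^2)(A-p)+S+\epsilon,\qquad E(S|A,X)=0,\qquad|S|\le ta.$$

Model VI is the same equation with $S=0$. By (6), the $\chi^2$ divergence for one observation is at most $(ta)^4=c_1^4/n$. The samples are therefore within total variation $1/2$. The effects differ by $ta^2=c_1^2r_\pi n^{-1/4}$. □

### A.5. Proof of Proposition 3.1

Having three support points is equivalent to $\det\int hh^\top d\nu>0$, which is an open condition. A nonzero residue is detected by a contour integral that is continuous in $\nu$. The regular laws thus form an open set. Density follows from the first assertion, which we now prove.

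Put $w=\psi/\varphi=-(\varphi'+\varphi'')/\varphi$, and suppose that all residues of $zw(z)$ vanish. We show that $p_-(1-p_-)=p_+(1-p_+)$. Since $p_-<p_+$, this means $p_-+p_+=1$.

Let $z_j$ be the distinct zeros of $\varphi$, with multiplicities $\mu_j$. None of them is real. The function $\varphi$ is of exponential type and is bounded on the imaginary axis. For such functions, the Cartwright–Levinson theorem (Levin, 1996, Lecture 17) gives two facts:

- $r^{-1}\sum_{|z_j|\le r}\mu_j$ has a finite limit;
- the zeros with $|z_j|\le r$ and $|\mathrm{Re}\,z_j|\ge|z_j|/4$ have total multiplicity $o(r)$.

The first fact implies $\mu_j=o(|z_j|)$.

Because the residues vanish, $\mathcal V(z)=z^{-2}\int_0^zuw(u)\,du$ is single-valued and meromorphic. It is holomorphic at zero. The leading term of $w$ at $z_j$ is $-\mu_j(\mu_j-1)(z-z_j)^{-2}$. Hence $\mathcal V$ has at most a simple pole at $z_j$, with residue

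$$a_j=\mu_j(\mu_j-1)/z_j=o(\mu_j).$$

In particular, $\sum_{|z_j|\le r}|a_j|=o(r)$. The series

$$\mathcal U(z)=\sum_ja_j\Big(\frac1{z-z_j}+\frac1{z_j}\Big)$$

therefore converges, and $\mathcal V-\mathcal U$ is entire.

For real $x$, $w(x)$ is the mean of $p(1-p)$ under the law proportional to $e^{-xp}d\nu(p)$. As $x\to+\infty$, it follows that

$$\mathcal V(x)\to p_-(1-p_-)/2,\qquad\mathcal V(-x)\to p_+(1-p_+)/2. \tag{7}$$

For large $r$, call a zero *near* if $r/2\le|z_j|\le4r$ and $|\mathrm{Re}\,z_j|\ge|z_j|/4$. We can choose $x=x_r\in[r,2r]$ such that $\big|x-|z_j|\big|\ge c$ for every zero, and $\big|x-|z_j|\big|\ge\mu_j$ for every near zero. Indeed, these conditions exclude a set of length at most $Ccr+o(r)$.

Each near zero contributes at most $C\mu_j/r$ to $\mathcal U(\pm x)$, so together they contribute $o(1)$. Every other zero satisfies $|z_j\pm x|\ge c(r+|z_j|)$. Therefore

$$|\mathcal U(x)|\le o(1)+C\sum_j\frac{|a_j|\,r}{|z_j|(r+|z_j|)}=O(\log r),$$

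$$|\mathcal U(x)-\mathcal U(-x)|\le o(1)+C\sum_j\frac{|a_j|\,r}{(r+|z_j|)^2}=o(1). \tag{8}$$

The circle $|z|=x_r$ stays at distance at least $c$ from all zeros. Hadamard's factorization gives

$$\frac{\varphi'}{\varphi}(z)=\text{constant}+\sum_j\mu_j\Big(\frac1{z-z_j}+\frac1{z_j}\Big).$$

Hence $\varphi'/\varphi$, its derivative, $w$ and $\mathcal U$ are all bounded on this circle by a fixed power of $r$. Integrating $zw$ along the circle from $x_r$ gives the same kind of bound for $\mathcal V$. Thus $\mathcal V-\mathcal U$ is a polynomial. It is $O(\log r)$ at $x_r$, so it is constant.

By (8), $\mathcal V(x_r)-\mathcal V(-x_r)\to0$. Together with (7), this gives $p_-(1-p_-)=p_+(1-p_+)$, as required. □
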